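# Nuclear-Norm Regularization Removes Feature Absorption under Arbitrary Feature Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature absorption occurs when the latent for a specific concept takes over part of a general concept that it implies. Sparsity penalties encourage it, and existing guarantees for hierarchical features do not determine their directions. Subspace-Aware Sparse Autoencoders (SASA), which penalize the nuclear norm of each group's reconstruction map, absorb less in experiments, but their recovery guarantee covers only one isotropic feature. We prove that the nuclear norm removes absorption. Our model is a noisy, overcomplete superposition of multi-dimensional features with comparable frequencies, non-degenerate values, and otherwise arbitrary dependence. Every near-minimizer with bounded group maps has vanishing absorption. When sparsity is matched or penalized, it also recovers the subspaces, dimensions, and firing patterns of almost all features, provided that no two features nearly always occur together. For generic subspaces and a matched or penalized width, all conditions are polynomial. At unrestricted width, the result holds for every sufficiently incoherent dictionary if the regularization weight is doubly exponentially small in the number of active groups. We show that this doubly exponential dependence is necessary.

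## 1 Introduction

Sparse autoencoders (SAEs) are meant to decompose the activations of a language model into concepts. Concepts depend on one another: the token "short" implies the concept "starts with S". SAEs often respond by placing part of the general direction in the specific latent, so that the general latent weakens or falls silent. This is *feature absorption* [3]. Better optimization does not cure it, because sparsity objectives favor it [5, 9].

Recovery theory has mostly excluded this situation. The identifiability theorem of Garfinkle and Hillar [7] requires each feature to occur without each other feature, which no child of a parent does. Peng, Kleinberg, and Garg [13] recently treated families with one parent and two children. They recover when each feature is active, and point out that the directions remain undetermined.

Dalili and Mahdavi [4] introduced SASA, which gates groups of latents jointly and penalizes the nuclear norm of each group's encoder–decoder product. Their main experimental finding is lower absorption. Their recovery theorem concerns one feature, uniform on a sphere, with one active group, a setting in which absorption cannot arise. They leave learned routing in noisy superposition open.

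We show that their penalty acts directly against absorption. An autoencoder that reproduces the active subspaces needs a total nuclear norm of at least the total feature dimension. It comes close to this bound only if each group fires on nearly every occurrence of each feature that it reads or writes. This argument does not involve the correlations among the features.

**Contributions.**

- We prove that near-minimizers of the SASA objective have vanishing absorption under arbitrary dependence, including hierarchies and overlapping families. The sparsity and rank budgets may exceed the true values.
- We prove recovery of subspaces and gates when every pair of features is separated in *at least one* direction. Separation in neither direction makes recovery impossible. The guarantee also covers TopK SAEs with weight decay.
- We determine how well the nuclear norm controls splitting at unrestricted width. With $s$ active groups, the worst-case threshold on its weight $\tau$ satisfies $\log\log(1/\tau)=\Theta(s)$. For generic subspaces, a penalty on the width restores polynomial conditions.

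**Roadmap.** Section 2 defines the model. Section 3 shows why sparsity does not suffice, Section 4 gives the main theorem, and Section 5 analyzes the width. Appendix A discusses related work, and Appendix B contains all proofs.

## 2 Problem Formulation and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Fix $\theta\in(0,1]$ and $\Gamma\ge2$. Positive constants $C,c$ depend only on $\theta$, and $X\lesssim Y$ means $X\le\Gamma^CY$. In particular, no constant depends on the number of features, the ambient dimension, or the width.

**Dependent features in superposition.** Feature $i\in[F]$ has an orthonormal basis $V_i\in\mathbb R^{d\times d_i}$ and projector $P_i=V_iV_i^\top$. Put $n=\sum_id_i$ and $\mu=\max_{i\ne j}\|V_i^\top V_j\|$. An activation is
$$h=\sum_{i\in S}V_iz_i+\xi=Vx+\xi ,$$
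where $S$ is the random set of active features, $V=[V_1\cdots V_F]$, and $x\in\mathbb R^n$ stacks the $z_i$, with zeros outside $S$. We write $V_S$ and $x_S$ for the restrictions to $S$, and $d_S=\sum_{i\in S}d_i$.

**Hypothesis 1.** For integers $s,r\le\Gamma$, the joint law of $(S,x,\xi)$ satisfies:

1. **(Sparsity)** $|S|\le s$, $d_i\le r$, $\|z_i\|\le1$, and $\mathbb E\|\xi\|^2\le\eta^2$.
2. **(Frequencies)** $p_i:=\mathbb P(i\in S)\in[1/(\Gamma F),\,\Gamma/F]$.
3. **(Richness)** $\mathbb P(|w^\top x_S|\le\rho\mid S)\le(\Gamma\rho)^\theta$ for all unit $w\in\mathbb R^{d_S}$ and all $\rho>0$.

We assume no independence, symmetry, or centering. Richness keeps the active values from concentrating near a hyperplane. It holds, for example, for independent values that have bounded densities or are uniform on circles or spheres.

The features are *separated* if
$$\mathbb P(\text{exactly one of } i,j \text{ is in } S)\ge 1/(\Gamma F)\qquad\text{for all } i\ne j .$$
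A child may imply its parent, as long as the parent also occurs without that child.

**Gated autoencoders.** A *gated autoencoder* consists of finitely many blocks $W_k\in\mathbb R^{d\times d}$, with $\operatorname{rank}W_k\le r$ and $\|W_k\|\le\Gamma$, and a random set $T$ of at most $s$ active blocks. Its output is $Ah$, where $A=\sum_{k\in T}W_k$. The set $T$ may depend on the input in any way.

SASA is the case in which $W_k=D_kE_k$, with $D_k\in\mathbb R^{d\times r}$ and $E_k\in\mathbb R^{r\times d}$, and $T$ holds the $s$ largest values of $\|E_kh\|$. The bound $\|W_k\|\le\Gamma$ is an assumption that we add.

**Objective.** We study
$$J=\mathbb E\|h-Ah\|^2+\frac\tau F\sum_k\|W_k\|_*+\alpha\,\mathbb E\sum_{k\in T}\operatorname{rank}W_k+\frac\beta F\sum_k\operatorname{rank}W_k .$$
For $\alpha=\beta=0$ this is the SASA population objective with $\lambda_{\rm dim}=\tau/F$. The optional terms charge for active latents and for width. We measure the four terms relative to the true features:
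$$\mathcal E=\mathbb E\|h-Ah\|^2,\qquad \mathcal N=\tfrac1F\Big(\sum_k\|W_k\|_*-n\Big),$$
$$\mathcal L=\mathbb E\Big[\sum_{k\in T}\operatorname{rank}W_k-d_S\Big],\qquad \mathcal R=\tfrac1F\Big(\sum_k\operatorname{rank}W_k-n\Big).$$

The *reference* is the SASA with $D_i=V_i$ and $E_i=V_i^\top$, padded with zeros. When $\alpha>0$, its gate also drops groups with $\|E_ih\|\le\tau+s\tau^2$. An autoencoder is *competitive* if its objective exceeds that of the reference by at most $\tau^2$. This includes every $\tau^2$-approximate minimizer over any class containing the reference.

**Absorption and recovery.** The *recall* of block $k$ for feature $i$ is $q_{ki}=\mathbb P(k\in T\mid i\in S)$. Define
$$\mathrm{Abs}=\mathbb E\sum_{i\in S}\sum_{k\in T}(1-q_{ki})\big(\|P_iW_k\|_F^2+\|W_kP_i\|_F^2\big).$$
This charges a block that writes to or reads from an active feature but misses other occurrences of that feature. It detects a child block that carries its parent's direction, a parent block with gaps, and a feature split among alternative blocks.

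**Definition 1.** An autoencoder *$\varepsilon$-recovers* the features if there are a set $\mathcal G\subseteq[F]$ with $|\mathcal G|\ge(1-\varepsilon)F$ and disjoint sets of blocks $(\mathcal K_i)_{i\in\mathcal G}$ such that:

1. $\big\|\sum_{k\in\mathcal K_i}W_k-P_i\big\|\le\varepsilon$ and $\sum_{k\in\mathcal K_i}\operatorname{rank}W_k=d_i$ for every $i\in\mathcal G$;
2. with probability at least $1-\varepsilon$, we have $S\subseteq\mathcal G$ and the nonzero active blocks are exactly $\bigcup_{i\in S}\mathcal K_i$.

## 3 On the Necessity of Weight Regularization

Reconstruction, sparsity, and width cannot prevent absorption, even for three orthonormal features $e_0,e_1,e_2$. Let $S$ be $\{0,1\}$ or $\{0,2\}$ with equal probability, with independent values uniform on $[1/2,1]$. Consider the shear discussed in [3, 13]:
$$W_0=e_0(e_0-te_1-te_2)^\top,\qquad W_j=(e_j+te_0)e_j^\top\quad(j=1,2).$$

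**Proposition 1.** For every $t\in[0,1/2)$, this autoencoder with a Top-2 gate has $\mathcal E=\mathcal L=\mathcal R=0$ and $\mathrm{Abs}=t^2/2$. The $\ell_1$ cost of its code, with unit-norm decoders, strictly decreases in $t$. Its total nuclear norm strictly increases in $t$.

Recovery also needs some separation. If two orthogonal features always occur together, rotating them inside the sum of their subspaces gives different features with the same law of $h$. No method can tell these two models apart.

## 4 The Nuclear Norm Removes Absorption

We call the subspaces *generic* if the $V_i$ are independent and uniformly random, drawn after the law of $(S,x)$ is fixed, and $d\ge(\Gamma/\tau)^C\log^2(2F)$. This allows $F$ to be exponential in $\sqrt d$. The budget is *tight* if $|S|=s$ always and $d_i=r$ for all $i$.

**Theorem 1 (No absorption, and recovery).** There is $C=C(\theta)$ such that the following holds. Let $\varepsilon\in(0,1/2)$, $\tau>0$, and $\alpha\in\{0,\tau\}$. Assume Hypothesis 1 with $\eta\le\tau^2$, and one of these settings:

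- **(a) Matched width.** The subspaces are generic, $\tau\le(\varepsilon/\Gamma)^C$, $\beta=0$, and the total rank is restricted to at most $(1+\tau)n$.
- **(b) Penalized width.** The subspaces are generic, $\tau\le(\varepsilon/\Gamma)^C$, and $\beta=\sqrt\tau$.
- **(c) Free width.** The subspaces are arbitrary with $\mu\le\tau^2$, $\tau\le(\varepsilon/\Gamma)^{C^s}$, and $\beta=0$.

Then every competitive gated autoencoder has $\mathcal E\le\varepsilon$ and $\mathrm{Abs}\le\varepsilon$.

If the features are separated, and either $\alpha=\tau$ or the budget is tight, it also $\varepsilon$-recovers the features. For a tight budget, each $\mathcal K_i$ is a single block.

In (a) and (b), these conclusions hold with probability at least $1-\tau$ over the subspaces.

In setting (b) with $\alpha=\tau$, the minimizer finds the number of features and their dimensions without being given them exactly. Some condition on sparsity is needed for recovery, since otherwise two orthogonal features can share a block at no cost when $r$ is large enough.

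**Corollary 1.** Assume Hypothesis 1 with separated features, a tight budget, generic subspaces, $\tau\le(\varepsilon/\Gamma)^C$, and $\eta\le\tau^2$. With probability at least $1-\tau$, every $\tau^2$-approximate minimizer of the SASA objective over $F$ groups with $\|D_kE_k\|\le\Gamma$ $\varepsilon$-recovers the features, with one group per recovered feature. The same holds if the nuclear norm is replaced by the weight decay $\frac12(\|D_k\|_F^2+\|E_k\|_F^2)$.

For $r=1$, the last statement concerns an ordinary bias-free TopK SAE that selects latents by magnitude.

**The absorption inequality.** The proof passes through
$$\Delta=\mathbb E\|(A-I)V_S\|,$$
which measures whether the active map reproduces the whole active subspace, rather than only the current input.

Suppose first that the features are orthogonal and $\Delta=0$. Averaging $\operatorname{tr}(AP_i)=d_i$ over the occurrences of feature $i$, and summing over $i$, gives
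$$n=\sum_k\operatorname{tr}(W_kQ_k),\qquad Q_k=\sum_iq_{ki}P_i\preceq I .$$
Hence $\sum_k\|W_k\|_*\ge n$. Equality forces each $W_k$ to be positive semidefinite and supported on the features with $q_{ki}=1$. The next theorem makes this robust in superposition.

**Theorem 2 (Absorption inequality).** Under parts 1 and 2 of Hypothesis 1, every gated autoencoder satisfies
$$\max\Big\{\mathrm{Abs},\ \tfrac1F\sum_k\|W_k-W_k^\top\|^2\Big\}\le16\Gamma^2\big(\mathcal N+\Gamma^3(\Delta+2\mu)\big).$$

**From no absorption to recovery.** Sparsity forces a block's features to be active whenever the block is. The absence of absorption forces the block to be active whenever any of its features is. Two features in one block would therefore occur together, which separation excludes.

**Proposition 2.** Assume Hypothesis 1 with separated features, and let $\delta\in(0,1)$. If $\Delta,\mu,\mathcal N,\mathcal L\le\delta$, the autoencoder $\Gamma^C\delta^{1/5}$-recovers the features.

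## 5 Width Analysis

It remains to bound $\Delta$. Small reconstruction error does not suffice, because the choice of active blocks can itself carry the value of a feature. Controlling the width prevents this at polynomial cost.

**Proposition 3 (Controlled width).** Fix the law of $(S,x)$ and $\delta\in(0,1/2)$. Draw the $V_i$ independently and uniformly, with $d\ge\Gamma^C\delta^{-2}\log^2(2F/\delta)$. With probability at least $1-\delta$, we have $\mu\le\delta$, and for every noise, every gated autoencoder of total rank at most $2n$ satisfies
$$-\mathcal R\lesssim\mathcal E+\eta^2+\delta,\qquad \Delta\lesssim\big(\mathcal E+\eta^2+\delta+\max\{\mathcal R,0\}\big)^c .$$

Without control of the width, the nuclear norm still limits the number of large blocks at each scale.

**Proposition 4 (Free width).** If $\sum_k\|W_k\|_*\le\Gamma^4F$ and $\mathcal E+\eta^2+\mu\le\delta<1$, then $\Delta\lesssim\delta^{1/(3D^{s+1})}$, where $D=8/\theta$.

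The exponent is exponentially small in $s$, and this reflects a real failure of SASA.

**Theorem 3 (Splitting at free width).** There is an absolute constant $C$ such that for every $s\ge2$ there is a single noiseless feature with the following properties. It has $F=1$ and $d=d_1=r=s+1$, and satisfies Hypothesis 1 with $\theta=1/3$ and $\Gamma=s^{15}$. Consider SASA with its Top-$s$ gate, at least $2^{2^s}$ groups, $\alpha=\beta=0$, and
$$2^{-2^s}\le\tau\le s^{-C}.$$
Every $\tau^2$-approximate minimizer has $\mathrm{Abs}\ge s^{-C}$. This holds with or without the bound on $\|W_k\|$.

Thus the single-block theorem of [4] does not extend to anisotropic features with several active groups. When $\Gamma$ and $1/\varepsilon$ are suitable polynomials in $s$, Theorems 1(c) and 3 together give the threshold $\log\log(1/\tau)=\Theta(s)$.

## 6 Conclusion & Discussion

The nuclear norm of the encoder–decoder product bounds absorption, whatever the dependence among features. With a sparsity constraint, it identifies hierarchical features that sparsity alone leaves undetermined. It is much weaker against splitting at unrestricted width, where a separate width penalty gives far better guarantees.

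Our results concern the population objective and say nothing about training dynamics or finite samples. They assume bounded blocks and frequencies within a factor $\Gamma^2$ of each other. Richness excludes features that take only a few values. We recover all but an $\varepsilon$ fraction of the features, and the exponents are too large to give numerical predictions for current models. Extending the guarantee to power-law frequencies and to discrete features remains open.

## A Additional Related Work

**Recovery guarantees.** The closest result is that of Peng et al. [13]. They study noiseless one-dimensional features, matched sparsity, and learned dictionaries with a lower restricted isometry property. They recover directions when each feature occurs without each other feature, and activations for two-level families. We recover subspaces and gates under general dependence, with noise and unknown dimensions. The results are not nested, since theirs allow undersized dictionaries and power-law frequencies. Arbitrary supports with random coefficient values are studied in [2], and oversized dictionaries with uniform supports in [12].

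**Absorption.** Dorrell [5] explains absorption through optimality conditions, and Zhang et al. [15] compare the costs of particular coding strategies. Jin et al. [9] analyze their regularizer along a one-parameter family of two latents. Theorem 2 instead applies to every gated autoencoder. Nested dictionaries [1], block-sparse featurizers [6], and weight penalties [8] have been evaluated experimentally.

**Borrowed ideas.** Bounding a trace by a nuclear norm is the key step in the single-feature proof of [4]. We pair each block with its recall operator $Q_k$ instead of a second-moment matrix, which removes the need for isotropy. Kunin et al. [10] showed that weight decay aligns the encoder and decoder of a linear autoencoder. Showing that a learned support spans a true support, and then intersecting supports, is a standard strategy [7, 13].

## B Proofs of Theoretical Results

### B.1 Preliminaries

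We may assume $s\mu\le1/2$, except in Theorem 2, where it is not used. In the propositions the claims are otherwise trivial, and in Theorem 1 it follows from the hypotheses. The singular values of $V_S$ then lie in $[1/\sqrt2,2]$.

Since $\|A\|\le s\Gamma$,
$$\|(A-I)V_S\|\lesssim1,\qquad \mathbb E\|(A-I)Vx\|^2\lesssim\mathcal E+\eta^2. \tag{1}$$
A bound $\Delta\lesssim y$ therefore needs proof only when $y\le\Gamma^{-C}$, for a large $C$ of our choice.

Apply richness to a top right singular vector. For every nonzero matrix $G$ determined by $S$,
$$\mathbb P\big(\|Gx_S\|\le\rho\|G\|\ \big|\ S\big)\le(\Gamma\rho)^\theta. \tag{2}$$
For $w\in\mathbb R^n$, it follows that $\|w_S\|^2\lesssim\mathbb E[(w^\top x)^2\mid S]\le s\|w_S\|^2$. Averaging over $S$, the matrix $\Sigma=\mathbb E\,xx^\top$ satisfies
$$\Gamma^{-C}F^{-1}I\preceq\Sigma\preceq\Gamma^2F^{-1}I. \tag{3}$$

**Lemma 1.** Let $w_i\ge0$, $m=\sum_iw_i$, and $Q=\sum_iw_iP_i$. Then $Q^2\preceq\sum_iw_i^2P_i+\mu mQ$ and $\|Q\|\le\max_iw_i+\mu m$.

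*Proof.* Expanding the square and applying Cauchy–Schwarz,
$$\|Qv\|^2\le\sum_iw_i^2\|P_iv\|^2+\mu\Big(\sum_iw_i\|P_iv\|\Big)^2\le\sum_iw_i^2\|P_iv\|^2+\mu m\,v^\top Qv .$$
This is the first claim. It gives $Q^2\preceq(\max_iw_i+\mu m)Q$, which implies the second. ∎

Let $\mathcal B_\rho(S)=\{k:\|W_kV_S\|\ge\rho\}$.

**Lemma 2.** If $\mu\Gamma^4\le\rho^2/2$, then $\mathbb P(k\in\mathcal B_\rho(S))\le2\Gamma^2\|W_k\|_*/(\rho^2F)$.

*Proof.* Call the event $B$, and put $w_i=\mathbb P(B,\ i\in S)$. Then $w_i\le\Gamma/F$ and $\sum_iw_i\le s\,\mathbb P(B)$. By Lemma 1,
$$\rho^2\,\mathbb P(B)\le\sum_iw_i\|W_kV_i\|_F^2\le\|W_k\|_F^2\big(\Gamma/F+\mu s\,\mathbb P(B)\big).$$
Use $\|W_k\|_F^2\le\Gamma\|W_k\|_*$ in the first term and $\|W_k\|_F^2\le\Gamma^3$ in the second, and rearrange. ∎

**Lemma 3.** Attach to each value of $S$ a list of at most $\ell$ matrices, and let $\rho,y>0$. The probability that $(A-I)V_S$ is within $s\rho$ of a listed matrix of norm at least $y$ is $\lesssim(\mathcal E+\eta^2)/\rho^2+\ell(\rho/y)^\theta$.

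*Proof.* By (1), $\|(A-I)Vx\|\le\rho$ except with probability $\lesssim(\mathcal E+\eta^2)/\rho^2$. When this holds, such a listed matrix $G$ has $\|Gx_S\|\le2s^2\rho$. Apply (2) and a union bound over the list. ∎

### B.2 Proof of Proposition 1

On $S=\{0,j\}$, the encoder outputs are $z_0-tz_j>0$ for block $0$, $z_j>0$ for block $j$, and zero for the other child. Thus $T=S$ and the reconstruction is exact. The only active pair with recall below one has $q_{j0}=1/2$, and $\|P_0W_j\|_F^2+\|W_jP_0\|_F^2=t^2$. The $\ell_1$ cost is $z_0+(\sqrt{1+t^2}-t)z_j$, and the total nuclear norm is $\sqrt{1+2t^2}+2\sqrt{1+t^2}$. ∎

### B.3 Proof of Theorem 2

Put $m_k=\sum_iq_{ki}$, $b_k=1+\mu m_k$, and $Q_k=\sum_iq_{ki}P_i$. Lemma 1 gives $0\preceq Q_k\preceq b_kI$. Since $|T|\le s$, we have $\sum_km_k\le sF$. Hence
$$\sum_k\mu m_k\|W_k\|_*\le\Gamma^3\mu F. \tag{4}$$
For $i\in S$, we have $|\operatorname{tr}(AP_i)-d_i|\le r\|(A-I)V_S\|$. Using $p_i\ge1/(\Gamma F)$ and $|S|\le s$,
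$$\sum_k\operatorname{tr}(W_kQ_k)=\sum_i\mathbb E[\operatorname{tr}(AP_i)\mid i\in S]\ge n-\Gamma^3F\Delta .$$
The gaps $g_k=b_k\|W_k\|_*-\operatorname{tr}(W_kQ_k)$ therefore satisfy
$$\sum_kg_k\le F\big(\mathcal N+\Gamma^3(\Delta+\mu)\big). \tag{5}$$

Fix $k$ and drop it from the notation. Take a singular value decomposition $W=\sum_j\sigma_ju_jv_j^\top$, so that $g=\sum_j\sigma_j(b-u_j^\top Qv_j)$. For unit vectors $u,v$,
$$2(b-u^\top Qv)=(u-v)^\top Q(u-v)+u^\top(bI-Q)u+v^\top(bI-Q)v. \tag{6}$$

*Symmetry.* The last two terms of (6) sum to at least $\frac12(u-v)^\top(bI-Q)(u-v)$. Hence $b-u^\top Qv\ge\frac14\|u-v\|^2$. By Cauchy–Schwarz,
$$\|W-W^\top\|^2\le\Big(2\sum_j\sigma_j\|u_j-v_j\|\Big)^2\le16\|W\|_*\,g\le16\Gamma^2g .$$
Sum over $k$ and apply (5).

*Absorption.* Let $v$ be a unit vector and $y=v^\top Qv\in[0,b]$. Since $y^2\le v^\top Q^2v$, Lemma 1 gives
$$\sum_iq_i(1-q_i)\|P_iv\|^2\le y+\mu my-y^2=y(b-y).$$
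If $\mu m\le1$, this is at most $2(b-y)$, because $y\le2$. Otherwise the left side is at most $y\le b\le2\mu m$. In both cases it is at most $2(b-y)+2\mu m$. Apply this to every $u_j$ and $v_j$, and use (6) and $\sigma_j\le\Gamma$:
$$\sum_iq_i(1-q_i)\big(\|P_iW\|_F^2+\|WP_i\|_F^2\big)\le4\Gamma\big(g+\mu m\|W\|_*\big).$$
In $\mathrm{Abs}$, the pair $(k,i)$ has weight $p_iq_{ki}(1-q_{ki})$, and $p_i\le\Gamma/F$. Summing over $k$ and using (4) and (5) completes the proof. ∎

### B.4 Proof of Proposition 2

Put $y=\delta^{1/5}$. We may assume $y\le\Gamma^{-C}$ for a large $C$. By Theorem 2, $\mathrm{Abs}\lesssim y^5$ and $\sum_k\|W_k-W_k^\top\|^2\lesssim y^5F$.

**Good outcomes.** An *outcome* is a value of $(S,T)$ with positive probability. Call it *good* if

- (G1) $\|(A-I)V_S\|\le y^2$;
- (G2) $\sum_{k\in T}\operatorname{rank}W_k=d_S$;
- (G3) $\sum_{i\in S}\sum_{k\in T}(1-q_{ki})\|P_iW_k\|_F^2\le y^3$.

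By Markov's inequality, (G1) fails with probability at most $y^3$, and (G3) fails with probability $\lesssim y^2$. Under (G1), the least singular value of $AV_S$ is at least $1/2$, so the integer $\sum_{k\in T}\operatorname{rank}W_k-d_S$ is nonnegative. This integer is always at least $-sr$ and has mean at most $y^5$. Hence (G2) fails with probability $\lesssim y^3$. In total, $\mathbb P(\text{not good})\lesssim y^2$.

On a good outcome, the column spaces of the active blocks span a space of dimension at most $d_S$ that contains $\operatorname{col}(AV_S)$. The two spaces are therefore equal. Every unit vector in the column space of an active block is then $AV_Sw$ with $\|w\|\le2$, and lies within $2y^2$ of $V_Sw$. Since $\mu\le y^5$, every $k\in T$ satisfies
$$\Big\|W_k-\sum_{i\in S}P_iW_k\Big\|\lesssim y^2,\qquad\|P_jW_k\|\lesssim y^2\quad(j\notin S). \tag{7}$$
Removing a nonzero active block leaves rank below $d_S$. Such a block must have $\|W_kV_S\|\ge1/2$, and so $\|W_k\|\ge1/4$.

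Call a nonzero block *used* if it is active on some good outcome, and set $I_k=\{i:\|P_iW_k\|\ge y\}$. For a used block, (7) and (G3) show that:

- $I_k$ is nonempty;
- $I_k\subseteq S$ on every good outcome with $k\in T$;
- $q_{ki}\ge1-y$ for every $i\in I_k$.

**Assigning blocks to features.** Call $i$ *regular* if $\mathbb P(\text{not good}\mid i\in S)\le y$. Call a regular feature $i$ *clean* if, given $i\in S$, the set $S$ contains an irregular feature with probability below $1/2$. Since $|S|\le s$, the irregular features have total frequency $\lesssim y$. For the same reason, so do all the features that are not clean.

Let $k$ be used, let $i\in I_k$ be regular, and let $j\in I_k$. Then
$$\mathbb P(j\notin S\mid i\in S)\le\mathbb P(\text{not good}\mid i\in S)+(1-q_{ki})\le2y .$$
If $j\ne i$ were regular, the same bound would hold with $i$ and $j$ exchanged. Exactly one of them would then be active with probability at most $4y\Gamma/F$, contradicting separation. If $i$ is clean, the display also shows that $j$ cannot be irregular. Thus $I_k=\{i\}$ whenever $I_k$ contains a clean feature $i$.

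For clean $i$, let $\mathcal K_i$ be the set of used blocks with $I_k=\{i\}$. These sets are disjoint, and $|\mathcal K_i|\le2s$ because $\sum_kq_{ki}\le s$. Let $\mathcal G$ consist of the clean features for which every $k\in\mathcal K_i$ has $\|W_k-W_k^\top\|\le y$. The features outside $\mathcal G$ number $\lesssim yF$ and have total frequency $\lesssim y$.

**Subspaces and dimensions.** Fix $i\in\mathcal G$ and put $B=\sum_{k\in\mathcal K_i}W_k$. Given $i\in S$, with probability at least $1-(2s+1)y>0$ the outcome is good and $\mathcal K_i\subseteq T$. Fix such an outcome, and write $\approx$ for equality up to an error $\lesssim y$ in norm.

By (7), $B\approx P_iB$. The other active blocks have $\|P_iW_k\|<y$, so $P_iB\approx P_iA$. By (G1), $AP_i\approx P_i$. Hence $BP_i\approx P_i$, and
$$B\approx P_iB\approx P_iB^\top=(BP_i)^\top\approx P_i .$$
In particular, the ranks in $\mathcal K_i$ sum to at least $d_i$. If they summed to more, (G2) would make $A-B+P_i$ a matrix of rank below $d_S$ that is $\approx A$. This is impossible, since the least singular value of $AV_S$ is at least $1/2$.

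**Gates.** Except with probability $\lesssim y$, the outcome is good, $S\subseteq\mathcal G$, and $\mathcal K_i\subseteq T$ for all $i\in S$. Every nonzero active block is then used and has some $i\in I_k\subseteq S$, so it belongs to $\mathcal K_i$. ∎

If the budget is tight, (G2) forces every used block to have rank $r$. Each $\mathcal K_i$ is then a single block.

### B.5 Proof of Proposition 3

The idea is that the code coordinates must nearly span the $n$ feature coordinates. With little spare width, they are then nearly linear functions of $x$. A linear function cannot switch on and off within one support.

We use two published bounds.

- *Matrix Chernoff* [14, Theorem 1.1]. Let $Y_1,\dots,Y_M$ be independent positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $b$. Then $\frac M2I\preceq\sum_tY_t\preceq2MI$, except with probability at most $2ne^{-M/(8b)}$.
- *Concentration* [11, Theorem 5.17]. Let $f$ be a function of independent Haar matrices in $SO(d)$ that is $L$-Lipschitz for the $\ell_2$-sum of Frobenius distances. Then $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-(d-2)t^2/(24L^2)}$.

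**Step 1: a property of the subspaces.** Each entry of $V_i^\top V_j$ exceeds $\delta/r$ in absolute value with probability at most $2e^{-d\delta^2/(2r^2)}$. Thus $\mu\le\delta$ with probability at least $1-\delta/2$.

Let $M=\lceil\Gamma^{C_0}F\log(2F)/\delta\rceil$ for a large constant $C_0$. Let $X\in\mathbb R^{n\times M}$ have independent copies of $x$ as its columns. Call $X$ *balanced* if $\frac M2\Sigma\preceq XX^\top\preceq2M\Sigma$. By (3), $x^\top\Sigma^{-1}x\lesssim F$, so $X$ is balanced with probability at least $0.9$.

Let $\mathcal Z$ be the set of $2n\times M$ matrices with entries in $\delta\mathbb Z\cap[-\Gamma^2,\Gamma^2]$ and at most $sr$ nonzero entries in each column. Then $\log|\mathcal Z|\lesssim M\log(2F/\delta)$. Write $\Pi_X$ and $\Pi_Z$ for the projectors onto the row spaces of $X$ and $Z$.

Fix a balanced $X$ and $Z\in\mathcal Z$, and put $G=X(I-\Pi_Z)$. The function $V\mapsto\|VG\|_F$ is $\|G\|$-Lipschitz, with $\|G\|^2\le2\Gamma^2M/F$. Its second moment is $\|G\|_F^2$, because $\mathbb E\,V^\top V=I$. By concentration, its mean is at least $\|G\|_F-O(\|G\|/\sqrt d)$, and the inequality
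$$\|VX(I-\Pi_Z)\|_F\ge\|X(I-\Pi_Z)\|_F-\sqrt{\delta M} \tag{8}$$
fails with probability at most $2e^{-d\delta F/\Gamma^C}$.

By the assumption on $d$, a union bound over $\mathcal Z$ gives failure probability at most $\delta/20$. Now apply Fubini's theorem and Markov's inequality. With probability at least $1-\delta/2$, the matrix $V$ has the following property: with probability at least $0.8$, $X$ is balanced and satisfies (8) for all $Z\in\mathcal Z$. Fix such a $V$ with $\mu\le\delta$.

**Step 2: the code is nearly linear.** Fix an autoencoder of total rank at most $2n$. Put
$$\nu=\mathcal E+\eta^2+\delta,\qquad\nu'=\nu+\max\{\mathcal R,0\},\qquad\rho=(\nu')^{1/(9+6/\theta)},\qquad H=\rho^{-3}.$$
Both claims are trivial unless $\nu'\le\Gamma^{-C}$, so assume this.

Decompose each block into its singular terms $\sigma_ju_jv_j^\top$. Give term $j$ of block $k$ the code $a_j=\mathbf 1\{k\in T\}\,\sigma_jv_j^\top Vx$. Then $AVx=Ua$, where $U$ has columns $u_j$. Round $a$ toward zero to $\bar a$, with entries in $\delta\mathbb Z$. By (1), $\mathbb E\|Vx-U\bar a\|^2\lesssim\nu$.

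Call block $k$ *light* if $\mathbb P(k\in T)\le H/F$, and let $a'$ be the part of $\bar a$ belonging to light blocks. Write its least-squares decomposition as
$$a'=Lx+e,\qquad\mathbb E\,ex^\top=0,\qquad\omega=\mathbb E\|e\|^2 .$$
Since $a'$ is bounded and $sr$-sparse, $\|\mathbb E\,a'a'^\top\|\lesssim H/F$. Also $L\Sigma L^\top\preceq\mathbb E\,a'a'^\top$. By (3), $\|L\|^2\lesssim H$, and so $\|e\|^2\lesssim H$ always.

We claim that $\omega\lesssim H\nu'$. Take $M$ independent copies of $(x,T)$. Let $X,Z,Z',Y$ have as columns the corresponding values of $x,\bar a,a',e$. After padding with zero rows, $Z\in\mathcal Z$. Each of the following holds with probability at least $0.9$.

1. $\|VX-UZ\|_F^2\lesssim M\nu$, by Markov's inequality.
2. Every nonzero light block is active in at most $2HM/F$ samples. This follows from the scalar Chernoff bound and a union bound over at most $2n$ blocks.
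3. $\|\Sigma^{-1/2}XY^\top\|_F^2\lesssim MF\omega$. Indeed, $\mathbb E\,ex^\top=0$ makes its mean equal to $M\,\mathbb E[\|e\|^2x^\top\Sigma^{-1}x]$.
4. Either $\omega\lesssim H/M$, or $\|Y\|_F^2\ge M\omega/2$. This follows from Chebyshev's inequality and $\|e\|^2\lesssim H$.

Choose a sample on which all four hold, $X$ is balanced, and (8) holds.

Since $Z(I-\Pi_Z)=0$, item 1 and (8) give $\|X(I-\Pi_Z)\|_F^2\lesssim M\nu$. The least singular value of $X$ satisfies $\sigma_{\min}(X)^2\gtrsim M/F$, so
$$n-\operatorname{tr}(\Pi_X\Pi_Z)=\|\Pi_X(I-\Pi_Z)\|_F^2\lesssim F\nu .$$
As $\operatorname{tr}(\Pi_X\Pi_Z)\le\operatorname{rank}Z\le n+F\mathcal R$, this proves $-\mathcal R\lesssim\nu$. It also gives
$$\|\Pi_Z(I-\Pi_X)\|_F^2=\operatorname{rank}Z-\operatorname{tr}(\Pi_X\Pi_Z)\lesssim F\nu'.$$

By item 2, the absolute row sums of $Z'$ are $\lesssim HM/F$. Its absolute column sums are $\lesssim1$, so $\|Z'\|^2\lesssim HM/F$. Using $Z'=LX+Y$ and $Z'=Z'\Pi_Z$,
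$$\|Y(I-\Pi_X)\|_F^2=\|Z'\Pi_Z(I-\Pi_X)\|_F^2\lesssim HM\nu'.$$
Item 3 and balance give
$$\|Y\Pi_X\|_F^2\le\tfrac2M\|\Sigma^{-1/2}XY^\top\|_F^2\lesssim F\omega .$$
The constant here does not depend on $C_0$, so this is at most $M\omega/4$ when $C_0$ is large. Item 4 and $1/M\le\delta$ now prove the claim.

**Step 3: the gates are nearly determined by $S$.** Since $\mu\le\nu'$, Lemma 2 applies at scale $\rho$ and gives $\mathbb E|\mathcal B_\rho(S)|\lesssim\rho^{-2}$. At most $sF/H$ blocks are not light. By Lemma 2, one of them lies in $\mathcal B_\rho(S)$ with probability $\lesssim1/(H\rho^2)=\rho$.

Condition on $S$. Call a light block $k\in\mathcal B_\rho(S)$ *undecided* if $\mathbb P(k\in T\mid S)\in[\rho^3,1-\rho^3]$. Its unrounded code is $\mathbf 1\{k\in T\}\,B_kx_S$, for a matrix with $\|B_k\|=\|W_kV_S\|\ge\rho$. The corresponding part of $Lx$ is $L_kx_S$, for a submatrix $L_k$ of $L$. The difference between the two is $(B_k-L_k)x_S$ when $k\in T$, and $-L_kx_S$ otherwise.

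One of these two matrices has norm at least $\rho/2$, and its case has conditional probability at least $\rho^3$. Apply (2) at the scale $(\rho^3/2)^{1/\theta}/\Gamma$. The conditional mean square of the difference is then $\gtrsim\rho^{5+6/\theta}$.

Summed over light blocks, the expected squared differences are $\lesssim\omega+\delta^2\lesssim H\nu'$. The expected number of undecided blocks is therefore $\lesssim H\nu'\rho^{-5-6/\theta}=\rho$.

Every other light block in $\mathcal B_\rho(S)$ departs from its more likely state with conditional probability at most $\rho^3$. Thus, except with probability $\lesssim\rho$, the set $T\cap\mathcal B_\rho(S)$ equals a fixed function of $S$. In that case $(A-I)V_S$ is within $s\rho$ of one matrix determined by $S$. Lemma 3 with $\ell=1$ and $y=\sqrt\rho$, together with (1), gives $\Delta\lesssim\rho^{\theta/2}$. ∎

### B.6 Proof of Proposition 4

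Put $y=\delta^{1/(3D^{s+1})}$ and $\rho_j=y^{D^j}$ for $1\le j\le s+1$, so that $\delta=\rho_{s+1}^3$. We may assume $y\le\Gamma^{-C}$. Lemma 2 then applies at every scale $\rho_j$ and gives $\mathbb E|\mathcal B_{\rho_j}(S)|\lesssim\rho_j^{-2}$. Except with probability $\lesssim y$,
$$|\mathcal B_{\rho_j}(S)|\le\rho_j^{-3}\quad\text{for all } j .$$
For such $S$, let list $j$ consist of the matrices $(W_{k_1}+\dots+W_{k_{j-1}}-I)V_S$ with $k_l\in\mathcal B_{\rho_l}(S)$. Its size is at most $\prod_{l<j}\rho_l^{-3}\le\rho_j^{-6/D}$. For other $S$, take the lists to be empty.

Order the active blocks as $k_1,k_2,\dots$ by decreasing $\|W_kV_S\|$. Let $j\le s+1$ be the first index for which $k_j$ does not exist or lies outside $\mathcal B_{\rho_j}(S)$. Then $(A-I)V_S$ is within $s\rho_j$ of a matrix on list $j$.

We have $y\ge\rho_j^{1/D}$ and $\theta=8/D$. By Lemma 3, the probability of being this close to a matrix on list $j$ of norm at least $y$ is
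$$\lesssim\delta/\rho_j^2+\rho_j^{\theta-7/D}\le2y .$$
Summing over $j$, we get $\|(A-I)V_S\|\le(s+1)y$ except with probability $\lesssim y$. By (1), $\Delta\lesssim y$. ∎

### B.7 Proofs of Theorem 1 and Corollary 1

In settings (a) and (b), fix subspaces satisfying Proposition 3 with $\delta=\tau^2$. Then $\mu\le\tau^2$ in all three settings.

**The reference.** Put $\zeta=s\mu+\|\xi\|$, and let $\vartheta\in\{0,\tau+s\tau^2\}$ be the gate threshold. We have $\|V_i^\top h\|\le\zeta$ for $i\notin S$, and $\|V_i^\top h-z_i\|\le\zeta$ for $i\in S$. An active feature that the gate misses has score at most $\max\{\zeta,\vartheta\}$, so $\|z_i\|\le2\zeta+\vartheta$. The reconstruction error is therefore $\lesssim\zeta+\vartheta$, and $\mathcal E\lesssim\tau^2$.

With the positive threshold, an inactive feature is selected only if $\|\xi\|>\tau$. This has probability at most $\tau^2$, so $\mathcal L\lesssim\tau^2$. The reference also has $\mathcal N=\mathcal R=0$. Every competitive autoencoder therefore satisfies
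$$\mathcal E+\tau\mathcal N+\alpha\mathcal L+\beta\mathcal R\lesssim\tau^2. \tag{9}$$

**Removing the width term.** We claim that in all three settings
$$\mathcal E/2+\tau\mathcal N+\alpha\mathcal L\lesssim\tau^2. \tag{10}$$
This is immediate if $\beta=0$ or $\mathcal R\ge0$. Otherwise we are in setting (b) with total rank below $n$, and Proposition 3 gives $\beta\mathcal R\ge-\mathcal E/2-\tau^2$.

Since $\mathcal N\ge-r$ and $\mathcal L\ge-sr$, (10) gives $\mathcal E\lesssim\tau$ and $\sum_k\|W_k\|_*\le\Gamma^4F$. In setting (b), (9) also gives $\mathcal R\lesssim\sqrt\tau$, so the total rank is at most $2n$. In setting (a), $\mathcal R\le r\tau$.

**Conclusion.** Proposition 3 gives $\Delta\lesssim\tau^c$ in settings (a) and (b). Proposition 4 gives $\Delta\lesssim\tau^{1/(3D^{s+1})}$ in setting (c). Choosing the constant of the theorem large enough makes $\Delta+\tau$ smaller than any prescribed fixed power of $\varepsilon/\Gamma$.

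Theorem 2 implies $-\mathcal N\lesssim\Delta+\mu$. If $\|(A-I)V_S\|\le1/5$, then $AV_S$ has rank $d_S$. By Markov's inequality, $-\mathcal L\le5sr\Delta$. Substituting these bounds into (10) gives $\mathcal N\lesssim\Delta+\tau$. Theorem 2 then gives $\mathrm{Abs}\le\varepsilon$.

If $\alpha=\tau$, (10) also gives $\mathcal L\lesssim\Delta+\tau$. If the budget is tight, $\mathcal L\le0$. In both cases, Proposition 2 and the observation after its proof give the recovery statement. ∎

Corollary 1 is setting (a) with $\alpha=0$, since $F$ groups have total rank at most $Fr=n$. For weight decay, we have $\|D_kE_k\|_*\le\frac12(\|D_k\|_F^2+\|E_k\|_F^2)$, with equality for the reference. Approximate minimizers of that objective are therefore competitive. ∎

### B.8 Proof of Theorem 3

In this proof, $C_1$ denotes an absolute constant that may change from line to line.

**The feature.** Put $m_0=1$, $b_l=2m_{l-1}$, and $m_l=b_lm_{l-1}$, so that $m_l=2^{2^l-1}$. Let $y_1,\dots,y_{s-1},u$ be independent and uniform on $[0,1]$, and define
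$$y_s=\sum_{l=1}^{s-1}\frac{\lfloor b_ly_l\rfloor}{m_l}+\frac u{m_{s-1}},\qquad h=x=\frac{(1,\ y_1,\dots,y_{s-1},\ y_s/(2s))}{\sqrt{s+1}} .$$
The sum is a mixed-radix expansion with uniform digits, so $y_s$ is uniform on $[0,1]$. Index the coordinates of $x$ by $0,\dots,s$, and note that $n=s+1$.

**Richness.** Let $f=c_0+\sum_{l=1}^sc_ly_l$ with $\sum_{l=0}^sc_l^2=1$. We show that
$$\mathbb P(|f|\le\rho)\le8s\rho^{1/3}.$$
After rescaling the coordinates, this gives richness with $\theta=1/3$ and $\Gamma=s^{15}$. We may assume $8s\rho^{1/3}\le1$. Put $t=\max_{1\le l<s}|c_l|$.

Suppose that $t\ge\rho^{1/3}$, with the maximum attained at $l$. Condition on $u$ and on all of $y_1,\dots,y_{s-1}$ except $y_l$. Up to a constant,
$$f=c_ly_l+c'\lfloor b_ly_l\rfloor/b_l,\qquad c'=c_s/m_{l-1}.$$
This function has slope $c_l$ on each of $b_l$ intervals. Their images have length $t/b_l$ and spacing $|c_l+c'|/b_l$. If $|c'|\le t/2$, at most three images overlap at any point. Otherwise $b_l=2|c_s|/|c'|\le4/t$. In both cases the density of $f$ is at most $4/t^2$, so $\mathbb P(|f|\le\rho)\le8\rho^{1/3}$.

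Suppose instead that $t<\rho^{1/3}$. Then $c_0^2+c_s^2\ge1/2$, and $|f|\le\rho$ implies $|c_0+c_sy_s|\le s\rho^{1/3}\le1/8$. If $|c_s|<1/4$, this is impossible. Otherwise it has probability at most $8s\rho^{1/3}$.

**A split autoencoder with small objective.** Let $W_0$ be the projector onto coordinates $0,\dots,s-1$. For $1\le l<s$ and $0\le j<b_l$, put
$$W_{l,j}=\frac j{2s\,m_l}\,e_se_0^\top .$$
There are fewer than $2^{2^s}$ of these blocks. Set the encoders and decoders of any remaining groups to zero.

Since $r=d$, we may choose any invertible encoder $E_k$ and set $D_k=W_kE_k^{-1}$. Choose the encoders so that
$$\|E_0x\|^2=3\|x\|^2+x_0^2,\qquad\|E_{l,j}x\|^2=3\|x\|^2-\Big(x_l-\tfrac j{b_l}x_0\Big)\Big(x_l-\tfrac{j+1}{b_l}x_0\Big).$$
These quadratic forms are positive definite. Almost surely exactly $s$ of them exceed $3\|x\|^2$, namely those of block $0$ and of the blocks $(l,\lfloor b_ly_l\rfloor)$. The Top-$s$ gate selects these blocks.

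The only reconstruction error comes from $u$, so
$$\mathcal E\le\frac1{4s^2(s+1)m_{s-1}^2}\le\frac{2^{-2^s}}{12}\le\frac\tau{12}.$$
The blocks at level $l$ have total nuclear norm at most $b_l^2/(4sm_l)=1/(2s)$. Hence $\sum_k\|W_k\|_*\le n-1/2$, and every block has spectral norm at most $1$. Since $\tau\le1/6$, every $\tau^2$-approximate minimizer has
$$J\le\tau(n-1/4). \tag{11}$$

**Such an objective forces splitting.** Consider any autoencoder satisfying (11). Put $q_k=\mathbb P(k\in T)$ and $\bar A=\mathbb EA=\sum_kq_kW_k$. Here $\mathrm{Abs}=2\sum_kq_k(1-q_k)\|W_k\|_F^2$. An independent copy $A'$ of $A$ differs from it in at most $2s$ blocks. By Cauchy–Schwarz,
$$\mathbb E\|A-\bar A\|_F^2=\tfrac12\mathbb E\|A-A'\|_F^2\le s\,\mathrm{Abs}.$$
Since $\|x\|\le1$, it follows that $\mathbb E\|(I-\bar A)x\|^2\le2\mathcal E+2s\,\mathrm{Abs}$. By (3), $\|I-\bar A\|_F^2\le s^{C_1}(\mathcal E+\mathrm{Abs})$. Therefore
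$$n-\tfrac14\ge\sum_k\|W_k\|_*\ge\operatorname{tr}\bar A\ge n-s^{C_1}\sqrt{\mathcal E+\mathrm{Abs}} .$$
Finally, (11) gives $\mathcal E\le\tau n$. If $\tau\le s^{-C}$ with $C$ large enough, we conclude that $\mathrm{Abs}\ge s^{-C}$. ∎
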